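\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\arraystretch}{1.3}

\title{A Short Proof of the Near-Optimal Regret Bounds for\\ Contextual Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual combinatorial semi-bandit with linear payoffs, a learner plays a feasible set of $k$ arms in each of $T$ rounds, and mean rewards are linear in $d$-dimensional features. \citet{takemura21} showed that the optimal regret is $\tilde O(d\sqrt{kT}+dk)$. They attained it with the C$^2$UCB algorithm under partition matroid constraints, and with a modified algorithm under general constraints and objectives. We obtain both results from one short argument that tracks a single number per round. It needs no matrix concavity, no count of uncertain arms, no splitting of the regret, and no matroid exchange. It also shows that C$^2$UCB itself is optimal under arbitrary constraints, which answers a question of those authors. A single calculation gives the matching lower bound.
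\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Algorithm and problem & \citet{takemura21} & This work\\ \midrule
Capped, any constraints, general objective & $\tilde O(d\sqrt{kT}+dk)$ & $\tilde O(d\sqrt{kT}+dk)$\\
C$^2$UCB, partition matroids & $\tilde O(d\sqrt{kT}+dk)$ & $\tilde O(d\sqrt{kT}+dk)$\\
C$^2$UCB, any constraints & $\tilde O(d\sqrt{kT}+dk^2)$ & $\tilde O(d\sqrt{kT}+dk)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for mean rewards and noise of unit scale, with logarithmic factors hidden. The middle column has three proofs and the right column has one.}
\label{tab:summary}
\end{table}

We study the contextual combinatorial semi-bandit problem with linear payoff functions, or CCS problem \citep{qin14}. In each round, a learner sees a feature vector for every arm, plays a feasible set of $k$ arms, and receives a noisy linear reward from each of them. For $k=1$ this is the linear bandit problem. For larger $k$, the added difficulty is that the learner commits to $k$ arms before seeing any of their rewards.

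\citet{takemura21} determined the optimal regret up to logarithmic factors (Table~\ref{tab:summary}). Their main theorem covers arbitrary constraints, nonlinear objectives, and approximation oracles. It concerns a variant of the C$^2$UCB algorithm of \citet{qin14}, which we call the \emph{capped algorithm}, that must be given a bound $B$ on the mean rewards. They left open whether C$^2$UCB, or any algorithm that does not know $B$, is optimal under arbitrary constraints.

Similar rates are known for batched and parallel bandits, where the $k$ choices do not constrain one another \citep{han20,chan21}. Later work treats triggered arms \citep{liu23}, allocation with generalized linear feedback \citep{shibukawa26}, and parallel kernel bandits \citep{takeno26}. The last of these also counts the individual queries with large uncertainty. We know of no simpler proof of the full theorem than the original one, so that is our point of comparison.

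We make two contributions. The first is a half-page proof of all the upper bounds in Table~\ref{tab:summary}. The idea is to truncate the uncertainty of a whole round, where the original proof truncates that of each arm. Apart from the usual confidence bound, which we also prove, the matrix facts needed are $\det(\Id+A)\ge1+\tr A$ for positive semidefinite $A$ and the AM--GM inequality for eigenvalues. The second contribution is a proof of both terms of the lower bound from one family of instances.

The tools are not new. The determinant inequality underlies Lemma~4.2 of \citet{qin14}, as corrected by \citet{oetomo19}, where a regularizer of size at least $k$ makes truncation unnecessary. Its truncated form is Lemma~23 of \citet{lee24}, and \citet{kakade20} use the same device for episodic control. Paying the worst-case regret for a whole batch in which the design matrix doubles is an idea found in \citet{chan21}. What we add is the one-round bound \eqref{eq:round}, which lets this device handle both algorithms with the optimal dependence on every parameter.

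The printed form of the original theorem needs two corrections. The noise must be jointly sub-Gaussian within a round, as the original proof tacitly assumes. Also, when $d=1$ the confidence parameter must be squared. Appendix~\ref{app:corrections} shows that the statement is false if either correction is omitted. We impose no other restriction.

\section{Problem Setting}

There are $N$ arms, indexed by $[N]=\{1,\dots,N\}$. In round $t\in[T]$, the learner sees vectors $x_t(i)\in\mathbb R^d$ for $i\in[N]$ and a nonempty family $S_t$ of $k$-element subsets of $[N]$. These may depend on the past. It plays $I_t\in S_t$ and observes
\[
r_t(i)=r_t^*(i)+\eta_t(i)\quad(i\in I_t),\qquad\text{where } r_t^*(i)={\theta^*}^\top x_t(i).
\]
The vector $\theta^*$ is unknown. Positive constants $L,S,B$ satisfy $\|x_t(i)\|_2\le L$, $\|\theta^*\|_2\le S$, and $|r_t^*(i)|\le B$ for all $t$ and $i$.

Let $(\mathcal F_t)$ be a filtration such that the arms played in round $t$ and their features are $\mathcal F_t$-measurable, and their noises are $\mathcal F_{t+1}$-measurable.

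\begin{assumption}\label{asm:noise}
There is $R>0$ such that, for all $t$ and all $\mathcal F_t$-measurable real coefficients $c_i$,
\[
\E\Big[\exp\Big(\sum_{i\in I_t}c_i\eta_t(i)\Big)\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\frac{R^2}{2}\sum_{i\in I_t}c_i^2\Big).
\]
\end{assumption}

\citet{takemura21} state this for one arm at a time. Their proof, however, applies Theorem~2 of \citet{abbasi11} to the sequence of all $kT$ observations. That requires each noise to be $R$-sub-Gaussian given all earlier ones, including those of the same round, which implies Assumption~\ref{asm:noise} by the tower property.

In the \emph{general CCS problem}, a set $I\in S_t$ has a value $f_t(r,I)$ under a reward vector $r\in\mathbb R^N$. The function $f_t$ may depend on the features of round $t$.

\begin{assumption}\label{asm:mono}
If $r\le r'$ coordinatewise, then $f_t(r,I)\le f_t(r',I)$.
\end{assumption}

\begin{assumption}\label{asm:lip}
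There is $C>0$ such that $|f_t(r,I)-f_t(r',I)|\le C\sum_{i\in I}|r(i)-r'(i)|$ for all $t,I,r,r'$.
\end{assumption}

For a fixed $\alpha\in(0,1]$, an oracle $\mathcal O_t(r)$ returns a set $I\in S_t$ with $f_t(r,I)\ge\alpha\max_{I'\in S_t}f_t(r,I')$. The $\alpha$-regret is
\[
R^\alpha(T)=\sum_{t\in[T]}\Delta_t,\qquad \Delta_t=\alpha\max_{I\in S_t}f_t(r_t^*,I)-f_t(r_t^*,I_t).
\]
The CCS problem is the case $f_t(r,I)=\sum_{i\in I}r(i)$ with $\alpha=C=1$. Its regret is written $R(T)$.

\section{Regret Analysis of the C$^2$UCB and Capped Algorithms}

\begin{algorithm}[t]
\caption{C$^2$UCB \citep{qin14} and the capped algorithm \citep{takemura21}}
\label{alg:both}
\begin{algorithmic}[1]
\Require $\lambda>0$ and $\delta\in(0,1)$.
\State Set $V_0=\lambda\Id$ and $b_0=0$.
\For{$t=1,\dots,T$}
\State Set $\hat\theta_t=V_{t-1}^{-1}b_{t-1}$, and $w_t(i)=\|x_t(i)\|_{V_{t-1}^{-1}}$ for $i\in[N]$.
\State Set $\hat r_t(i)=\hat\theta_t^\top x_t(i)+\beta_t w_t(i)$ for $i\in[N]$.
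\State \emph{Capped algorithm only:} reset $\hat r_t(i)=B$ whenever $w_t(i)^2>1/k$.
\State Play $I_t=\mathcal O_t(\hat r_t)$.
\State Set $V_t=V_{t-1}+\sum_{i\in I_t}x_t(i)x_t(i)^\top$ and $b_t=b_{t-1}+\sum_{i\in I_t}r_t(i)x_t(i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Existing Analyses}

Algorithm~\ref{alg:both} describes both algorithms, with $\|x\|_A=\sqrt{x^\top Ax}$ and the original confidence radius
\[
\beta_t=R\sqrt{d\log\frac{1+L^2kt/\lambda}{\delta}}+S\sqrt\lambda .
\]
Each algorithm computes a ridge estimate and a \emph{width} $w_t(i)$ for every arm (line~3). It then passes optimistic scores (line~4) to the oracle (line~6). The two differ only in line~5. The theorem to be reproved is the following.

\begin{theorem}[Theorem 4 of \citet{takemura21}]\label{thm:old}
Run the capped algorithm with $\lambda=R^2d/S^2$, using $\delta^2$ in place of $\delta$ if $d=1$. With probability at least $1-\delta$,
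\[
R^\alpha(T)=\tilde O\big(C(Rd\sqrt{kT}+Bdk)\big).
\]
\end{theorem}

Every analysis of these algorithms starts from the confidence bound of \citet{abbasi11}. Appendix~\ref{app:confidence} gives its short proof in our setting.

\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta^{d/2}$, we have $|\hat\theta_t^\top x_t(i)-r_t^*(i)|\le\beta_t w_t(i)$ for all $t$ and $i$.
\end{lemma}

From here, the original proof works arm by arm. It writes each update of $V_t$ as an average of $k$ rank-one updates and applies the concavity of $\log\det$, obtaining
\begin{equation}\label{eq:old}
\sum_{t\in[T]}\sum_{i\in I_t}\min\big(1/k,\,w_t(i)^2\big)=\tilde O(d).
\end{equation}
A second lemma deduces that $\tilde O(dk)$ played arms have width above $1/\sqrt k$. The regret is then split into three sums, which are bounded separately. For C$^2$UCB, each wide arm might spoil a whole round, which gives a term $\tilde O(Bdk^2)$. An exchange argument removes the extra factor $k$ for partition matroids.

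\subsection{Simplified Analysis and Improved Regret Bound}

We describe round $t$ by its total squared width and the truncation of that total:
\[
u_t=\sum_{i\in I_t}w_t(i)^2,\qquad v_t=\min(1,u_t).
\]
The regret of the round is at most a concave function of $v_t$, while $\det V_t$ grows by a factor of at least $2^{v_t}$. These two facts give the theorem.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $\delta\in(0,1)$, and $\Gamma=d\log_2\big(1+L^2kT/(d\lambda)\big)$. For arbitrary constraints $S_t$, run either
\begin{itemize}
\item[(a)] the capped algorithm on the general CCS problem, or
\item[(b)] the C$^2$UCB algorithm on the CCS problem.
\end{itemize}
Then, with probability at least $1-\delta^{d/2}$,
\[
R^\alpha(T)\le 2C\big(\beta_T\sqrt{kT\Gamma}+Bk\Gamma\big).
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:confidence}. Put $\phi(u)=\beta_T\sqrt{ku}+Bku$, which is increasing and concave on $[0,\infty)$.

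\emph{The regret of one round.} Let $e_t(i)=\hat r_t(i)-r_t^*(i)$. A score from line~4 has $0\le e_t(i)\le2\beta_Tw_t(i)$. A score reset in line~5 has $0\le e_t(i)\le 2B\le2Bk\,w_t(i)^2$. In particular, $\hat r_t\ge r_t^*$. Assumption~\ref{asm:mono} with the oracle guarantee, Assumption~\ref{asm:lip}, and the Cauchy--Schwarz bound $\sum_{i\in I_t}w_t(i)\le\sqrt{ku_t}$ give, in turn,
\[
\Delta_t\le f_t(\hat r_t,I_t)-f_t(r_t^*,I_t)\le C\sum_{i\in I_t}e_t(i)\le2C\phi(u_t).
\]
We also have $\Delta_t\le2C\phi(1)$. In case (a), a score from line~4 survives only if $w_t(i)\le1/\sqrt k$, so each of the $k$ terms $e_t(i)$ is at most $2\beta_T/\sqrt k+2B=2\phi(1)/k$. In case (b), simply $\Delta_t\le2Bk$. Hence
\begin{equation}\label{eq:round}
\Delta_t\le2C\phi(v_t).
\end{equation}

\emph{The sum over rounds.} The matrix $V_{t-1}^{-1/2}(V_t-V_{t-1})V_{t-1}^{-1/2}$ has trace $u_t$ and eigenvalues $\mu_1,\dots,\mu_d\ge0$. Since $1+v\ge2^v$ on $[0,1]$,
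\[
\frac{\det V_t}{\det V_{t-1}}=\prod_{j\in[d]}(1+\mu_j)\ge1+u_t\ge2^{v_t}.
\]
Multiplying over $t$ and applying AM--GM to the eigenvalues of $V_T$, we get
\begin{equation}\label{eq:budget}
\sum_{t\in[T]}v_t\le\log_2\det(V_T/\lambda)\le d\log_2\frac{\tr V_T}{d\lambda}\le\Gamma .
\end{equation}
As $\phi$ is concave and increasing, \eqref{eq:round} and \eqref{eq:budget} give $R^\alpha(T)\le2CT\phi(\Gamma/T)$, which is the stated bound.
\end{proof}

We now compare Theorem~\ref{thm:main} with the results of \citet{takemura21}. For $\lambda=R^2d/S^2$ we have $\beta_T=\tilde O(R\sqrt d)$ and $\Gamma=\tilde O(d)$. The failure probability is at most $\delta$ when $d\ge2$, and also when $d=1$ and $\delta^2$ is used. Case (a) therefore proves Theorem~\ref{thm:old}. It also gives the explicit version for every $\lambda$ in their appendix, with the same logarithmic factors.

Case (b) gives $R(T)=\tilde O(Rd\sqrt{kT}+Bdk)$ for C$^2$UCB. This is their Theorem~3 without the partition matroid hypothesis. It implies their Theorem~2, whose second term is $\min(LS,Bk)dk$, because C$^2$UCB does not use $B$ and we may replace $B$ by $\min(B,LS)$. As in their appendix, it suffices in this case that the mean rewards within each round differ by at most $2B$.

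The gain comes from the inequality $v_t\ge\sum_{i\in I_t}\min(1/k,w_t(i)^2)$, whose two sides can differ by a factor $k$. Thus \eqref{eq:budget} is stronger than \eqref{eq:old}, although it is easier to prove. It shows that only $\tilde O(d)$ rounds must be charged their worst-case regret.

Case (b) is consistent with the experiment of \citet{takemura21} in which C$^2$UCB performs poorly. There $L\ge2^{k-1}$ and $k=\Theta(T)$, so $Bk\Gamma$ is already as large as the trivial bound $2BkT$, up to a constant.

\section{Lower Bounds}

The original lower bound concatenates two constructions. One is the hypercube of \citet[Theorem~24.1]{lattimore20}, and the other repeatedly presents unexplored coordinates. Both mechanisms fit a hypercube whose side lengths vary with time, so one application of Assouad's sign-flipping method covers them. This also removes the conditions that $d$ be even and that $kT=\Omega((Rd/B)^2)$ from Theorem~7 of \citet{takemura21}.

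\begin{theorem}\label{thm:lower}
Let $d,k,T$ be positive integers and let $R,B>0$. For every algorithm, there is a CCS instance with all $k$-element sets feasible, independent $\mathcal N(0,R^2)$ noise, mean rewards in $[-B,B]$, $S=1$, and $L=B\sqrt d$, on which
\[
\E[R(T)]\ge\tfrac15\min\big(Rd\sqrt{kT}+Bdk,\;BkT\big).
\]
\end{theorem}

\begin{proof}
Fix numbers $a_{tj}\ge0$ with $\sum_{j\in[d]}a_{tj}\le B$ for each $t$. Take $k2^d$ arms with labels $z(i)\in\{\pm1\}^d$, each label being used $k$ times. For $\sigma\in\{\pm1\}^d$, set
\[
x_t(i)=\sqrt d\,\big(a_{tj}z_j(i)\big)_{j\in[d]},\qquad\theta^*=\sigma/\sqrt d .
\]
The required bounds hold, and the $k$ arms labeled $\sigma$ form an optimal set. Writing $p_{tj}\in[-1,1]$ for the average of $z_j(i)$ over $i\in I_t$, we have
\[
R(T)=k\sum_{t,j}a_{tj}(1-\sigma_jp_{tj}).
\]

Let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. The flip moves every mean reward of round $s$ by $\pm2a_{sj}$. The two laws of the history up to the choice of $I_t$ therefore have Kullback--Leibler divergence $2\eps_{tj}^2$, where
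\[
\eps_{tj}=\frac1R\Big(k\sum_{s<t}a_{sj}^2\Big)^{1/2}.
\]
Pinsker's inequality gives $|\E_\sigma p_{tj}-\E_{\sigma'}p_{tj}|\le2\eps_{tj}$. Pairing $\sigma$ with $\sigma'$ shows that the average of $\sigma_j\E_\sigma p_{tj}$ over all $\sigma$ is at most $\eps_{tj}$. Hence some $\sigma$ satisfies
\[
\E_\sigma[R(T)]\ge k\sum_{t,j}a_{tj}(1-\eps_{tj}).
\]

If $a_{tj}=\min\big(B/d,\,R/(2\sqrt{kT})\big)$ for all $t,j$, then $\eps_{tj}\le1/2$, and the right side is at least $\min(BkT/2,\,Rd\sqrt{kT}/4)$. If $a_{tj}=B$ for $t=j$ and $a_{tj}=0$ otherwise, then $\eps_{jj}=0$, and the right side equals $\min(BkT,\,Bdk)$. The better choice proves the theorem, since $\max(x/4,y)\ge(x+y)/5$.
\end{proof}

\section{Conclusion}

The near-optimal upper bound for the CCS problem follows from a one-round inequality and an elementary bound on determinant growth. Since the proof never examines the feasible sets, it also shows that C$^2$UCB is optimal up to logarithmic factors under all constraints, without knowing $B$. That conclusion concerns the sum of rewards. For general objectives, our bound applies to the capped algorithm, as the original one does.

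\appendix
\section{Proofs}

\subsection{Known Results}

We quote three textbook facts \citep[see][]{lattimore20}. The upper bound uses only the first.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t>1/p)\le p$ for every $p>0$.
\item \emph{Pinsker's inequality.} If $|g|\le1$, then $|\E_Pg-\E_Qg|\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.
\item \emph{Chain rule.} The divergence between two laws of a finite sequence is the sum of the expected conditional divergences of its terms. A Gaussian observation contributes $\mathrm{KL}(\mathcal N(m,R^2)\|\mathcal N(m',R^2))=(m-m')^2/(2R^2)$, and an action drawn by the same rule under both laws contributes zero.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

This is the method of mixtures \citep{delapena04,abbasi11}, applied one round at a time. For $z\in\mathbb R^d$, let
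\[
s_t=\frac1R\sum_{\tau\le t}\sum_{i\in I_\tau}\eta_\tau(i)x_\tau(i),\qquad
M_t(z)=\exp\big(z^\top s_t-\tfrac12z^\top V_tz\big).
\]
Assumption~\ref{asm:noise} with $c_i=z^\top x_t(i)/R$ gives $\E[M_t(z)\mid\mathcal F_t]\le M_{t-1}(z)$. By Tonelli's theorem and the Gaussian integral,
\[
M_t:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}M_t(z)\,dz
=\det(V_t/\lambda)^{-1/2}\exp\big(\tfrac12\|s_t\|_{V_t^{-1}}^2\big)
\]
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta^{d/2}$ we have $M_t\le\delta^{-d/2}$ for all $t$. Every eigenvalue of $V_t$ is at most $\lambda+L^2kt$, so on this event
\[
\|s_t\|_{V_t^{-1}}^2\le\log\det(V_t/\lambda)+d\log\frac1\delta\le d\log\frac{1+L^2kt/\lambda}{\delta}.
\]
Since $b_{t-1}=(V_{t-1}-\lambda\Id)\theta^*+Rs_{t-1}$, we have $\hat\theta_t-\theta^*=V_{t-1}^{-1}(Rs_{t-1}-\lambda\theta^*)$. The Cauchy--Schwarz inequality and $V_{t-1}\succeq\lambda\Id$ now give
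\[
|(\hat\theta_t-\theta^*)^\top x_t(i)|\le\big(R\|s_{t-1}\|_{V_{t-1}^{-1}}+S\sqrt\lambda\big)\,w_t(i)\le\beta_tw_t(i).\qquad\square
\]

\subsection{Necessity of the Two Corrections}\label{app:corrections}

These examples play no part in the proofs above.

\paragraph{Noise within a round.}
Take the instances of Theorem~\ref{thm:lower} with one arm played per round, $d=2$, and $R=B=1$. Replace each arm by a block of $k$ identical copies that share one noise variable, and let the blocks be the only feasible sets. Each noise is $\mathcal N(0,1)$ given $\mathcal F_t$, so the one-arm version of Assumption~\ref{asm:noise} holds.

A block reveals no more than one arm and incurs $k$ times its regret. Every algorithm thus has expected regret at least $k\sqrt T/5$ on one of these instances. For $k=T$ this is $T^{3/2}/5$. If Theorem~\ref{thm:old} held under the one-arm condition, taking $\delta=1/T$ would bound the expected regret by $\tilde O(T)+2kT\delta=\tilde O(T)$, a contradiction.

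\paragraph{Dimension one.}
Let $d=k=R=S=\lambda=\theta^*=1$ and $L=B=2$. Use standard Gaussian noise and two fixed arms with features $0$ and $2$. Both algorithms first play the arm with feature $2$, and observe $2+\eta$. Until that arm is played again, its score is $\frac45(2+\eta)+\frac2{\sqrt5}\beta_t$, while the other arm has score $0$. So if $\eta<-2-\frac{\sqrt5}2\beta_T$, the regret is $2(T-1)$.

For $\delta=T^{-3}$ we have $\beta_T^2=(4+o(1))\log T$, and this event has probability $T^{-5/2+o(1)}$, which exceeds $\delta$ for large $T$. With the unsquared parameter, the bound $\tilde O(\sqrt T)$ therefore fails with probability greater than $\delta$.

\end{document}
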